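# Accelerated Variance Reduction from One Anonymous Gradient per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduced methods for finite sums use more information than SGD: they know which function was sampled, or they evaluate it at two points. Whether variance reduction is possible with neither was left open by Arjevani, Daniely, Jegelka and Lin. We show that it is possible, and at the accelerated rate. For $n$ smooth convex functions with condition number $\kappa$, our method needs $\tilde O((n+\sqrt{n\kappa})\log(1/\epsilon))$ plain stochastic gradients, plus an additive $\tilde O(n^2\sqrt\kappa)$. For $\kappa\ge n$, the coefficient of $\log(1/\epsilon)$ is optimal up to logarithms, and smaller by a factor $n^{3/2}$ than the one previously available. If the functions share a minimizer, the additive term disappears, which determines the complexity of smooth interpolation problems up to logarithms. The main tool is a penalty that absorbs the noise of a sampled function without identifying it.

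## 1 Introduction

We study the minimization of a finite sum
$$
w^*=\operatorname*{argmin}_w f(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad n\ge2, \tag{1}
$$
over a Euclidean or Hilbert space. Each $f_i$ is convex with $L$-Lipschitz gradient, $f$ is $\mu$-strongly convex, and $\kappa:=L/\mu$. Given $n,L,\mu$, a point $w^0$ and a bound $R_0\ge\|w^0-w^*\|$, the goal is a point within distance $\epsilon R_0$ of $w^*$. Access to $f$ is the same as for stochastic gradient descent (SGD). A *call* at $w$ returns the vector $f_i'(w)$ for a fresh uniform index $i$, and $i$ stays hidden.

With access to indices, SVRG and SAGA [11, 6] converge linearly. Katyusha [1] needs $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradients, and the term $\sqrt{n\kappa}\log(1/\epsilon)$ is necessary for small expected error when $\kappa>161n$ [17, Theorem 8]. Hiding the indices costs $\Omega(n^2)$ calls at high accuracy [3]. Arjevani et al. [4] obtained $\tilde O((n^2+n\sqrt\kappa)\log(1/\epsilon))$ with hidden indices, but they evaluate each sampled function at two points. They left variance reduction with a single point as an open question. For that case, the best bound we know comes from recovering every full gradient with their $\tilde O(n^2)$-call estimator and running accelerated gradient descent. This takes $\tilde O(n^2\sqrt\kappa\log(1/\epsilon))$ calls.

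A gap remains even under *interpolation*, meaning $f_i'(w^*)=0$ for all $i$. There SGD needs $O(\kappa\log(1/\epsilon))$ calls [16], which cannot be improved without a bound on $n$ [18]. The rate $\sqrt{n\kappa}$ is known for least squares [10, 12]. For general losses, the accelerated bound of [16] depends on a growth constant and can be worse than the bound for SGD.

We make three contributions. First, we give an accelerated variance reduction scheme that works with an unlabeled collection of stored gradients. Second, we show that the complexity under interpolation is $\min\{\kappa,\sqrt{n\kappa}\}\log(1/\epsilon)$ up to logarithms. Third, we remove the interpolation assumption by maintaining neighborhoods in gradient space, and solve (1) with
$$
\tilde O\big(n^2\sqrt\kappa+(n+\sqrt{n\kappa})\log(1/\epsilon)\big)
$$
calls. For failure probability $\delta$, the notation $\tilde O$ hides powers of $\log(n\kappa\log(1/\epsilon)/\delta)$. Throughout we count oracle calls, not arithmetic or memory.

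## 2 Variance Reduction without Labels

### 2.1 Algorithms

**Batches.** A *batch* of size $M$ consists of $M$ calls at one point. Let $p_i$ be the fraction of these calls that drew $i$. The batch is *balanced* if $|np_i-1|\le 1/33$ for all $i$. The size of a set $A\subseteq[n]$ is estimated by $\hat n_A:=n\sum_{i\in A}p_i$, which is observable whenever membership in $A$ can be read off a reply. The following lemma is a size-dependent form of the rounding argument in [4].

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $q\ge n$, let $k\ge0$ be an integer, and fix a partition of $[n]$. With probability at least $1-q^{-4}$, a batch of size at least $M_k:=\lceil Cn(k+1)\ln q\rceil$ is balanced and, for every part $A$:*

- *$\hat n_A<2k+\frac12$ if and only if $|A|\le2k$;*
- *if $|A|\le 2k$, rounding $\hat n_A$ gives $|A|$.*

We call such a batch *good*. Parts of size at most $2k$ are *light*, and the others are *heavy*. The Appendix contains the proofs of all statements.

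**Neighborhoods.** Write $b_i:=f_i'(w^*)$, so that $\sum_ib_i=0$. Since we cannot keep one variance correction per index, we keep one per group of similar functions. Corrections shared between neighboring data points are due to Hofmann et al. [9], and cluster-wise corrections appear in [2]. Both works use indices.

**Definition 1.** Let $X\ni w^*$ be a closed ball of radius $R$. A *neighborhood system* on $X$ is a partition $\mathcal N$ of $[n]$ into blocks of known sizes, such that the block $N(i)$ containing $i$ can be determined from any pair $(y,f_i'(y))$ with $y\in X$. The system is *$(k,\zeta)$-tight* if every block has a nonempty *core*, omitting at most $k$ of its members, on which $\|b_i-b_j\|\le\zeta/(2R)$.

Under interpolation, the single block $[n]$ is $(0,\zeta)$-tight for every $\zeta>0$. Section 3 constructs neighborhoods in general.

**Shared corrections.** Draw a batch at a snapshot $u\in X$. Let $\beta_N$ be the mean of the replies from block $N$, and let $\bar\beta:=\sum_N\frac{|N|}n\beta_N$. A call at $y\in X$ gives the unbiased estimate
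$$
g:=f_i'(y)-\beta_{N(i)}+\bar\beta=a_i+\xi_i,\qquad 
a_i:=f_i'(u)-\beta_{N(i)}+\bar\beta,\quad \xi_i:=f_i'(y)-f_i'(u). \tag{2}
$$
Accelerated methods tolerate the noise in $\xi_i$ [1]. The noise in $a_i$ can be much larger, and we cannot subtract it because we do not know $i$.

**Penalty.** We instead add curvature along all the directions $a_i$ at once. For $0<\zeta\le LR^2$, define
$$
H(z):=\sum_ip_i\,\psi(\langle a_i,z-u\rangle),\qquad 
\psi(s):=\theta\int_0^s\operatorname{asinh}(t/\zeta)\,dt,\qquad 
\theta:=\frac1{16\operatorname{asinh}(14LR^2/\zeta)}. \tag{3}
$$
The function $H$ is convex and nonnegative, and $\theta\le1/16$. It is an average over the replies of the batch, so no labels are needed to compute it.

Up to normalization, $\psi$ is the hypentropy of [7], and curvature along observed gradients is familiar from the online Newton step [8]. We use this particular $\psi$ because its growth is almost linear while its curvature at $s$ is about $\theta/|s|$.

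**Algorithm A.** One round combines adaptive follow-the-regularized-leader [13] with momentum towards the snapshot [1, 19]. It takes $u_0\in X$, integers $m,T$ and $\tau\in(0,\frac12]$. Initialize $\Psi(z):=L\tau\|z-u_0\|^2$. For $e=0,\dots,T-1$:

1. Draw a batch of size $m$ at $u_e$. Form its corrections and its penalty $H_e$, and add $mH_e$ to $\Psi$.
2. Repeat $m$ times:
   - add $H_e$ to $\Psi$;
   - set $z:=\operatorname{argmin}_X\Psi$ and $y:=(1-\tau)u_e+\tau z$;
   - make one call at $y$, form $g$ by (2), and add $\langle g,\cdot\rangle$ to $\Psi$.
3. Choose $u_{e+1}$ uniformly among these $m$ points $y$.

The round returns a point $u^+$ chosen uniformly from $u_0,\dots,u_{T-1}$. It uses $2mT$ calls.

### 2.2 Analysis

**Basic relations.** Let $F(w):=f(w)-f(w^*)$ and $D(v,w):=f(v)-f(w)-\langle f'(w),v-w\rangle$. We measure progress by
$$
\varphi_i(w):=\langle f_i'(w)-b_i,w-w^*\rangle,\qquad 
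\Phi(w):=\frac1n\sum_i\varphi_i(w)=F(w)+D(w^*,w).
$$
We use the following standard consequences of convexity and smoothness [14]:
$$
0\le\varphi_i(w)\le L\|w-w^*\|^2,\qquad \mu\|w-w^*\|^2\le\min\{\Phi(w),2F(w)\}, \tag{4}
$$
$$
\mathbf E_i\|f_i'(y)-f_i'(u)\|^2\le2L\,D(u,y). \tag{5}
$$

In Lemmas 2–4, assume that $\mathcal N$ is $(0,\zeta)$-tight and that $m\ge2n/\theta^2$. Expectations in these lemmas are conditional on all batches being balanced. This event depends only on the indices drawn in batches, so the indices in step 2 remain independent and uniform.

**Cost and benefit of the penalty.** The penalty is small at $w^*$. The reason is that the $\varphi_i$ are nonnegative, so $\Phi$ controls their mean absolute value.

**Lemma 2.** $H_e(w^*)\le\frac14\Phi(u_e)+\frac18\zeta$.

At the iterate $z$, the value of the penalty pays for the noise in $a_i$.

**Lemma 3.** *In step 2, let $\Psi$ be the function minimized by $z$. Then*
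$$
\mathbf E_i\min_X\big(\Psi+\langle g,\cdot\rangle\big)\ \ge\ \Psi(z)+\langle f'(y),z\rangle-\frac{D(u_e,y)}{2\tau}-H_e(z)-\theta\zeta .
$$

**Convergence.** Together, the two lemmas give a bound in which the norms $\|a_i\|$ do not appear.

**Lemma 4.** *Even without strong convexity, one round satisfies*
$$
\mathbf E\,\Phi(u^+)\le\frac2T\Big(\frac{\Phi(u_0)}\tau+\frac{L\tau}m\|u_0-w^*\|^2\Big)+\zeta .
$$

By (4), the bracket is at most $(1/\tau+\kappa\tau/m)\Phi(u_0)$. Hence
$$
\tau=\min\{\tfrac12,\sqrt{m/\kappa}\},\quad T=\lceil8+8\sqrt{\kappa/m}\,\rceil
\qquad\Longrightarrow\qquad \mathbf E\,\Phi(u^+)\le\tfrac12\Phi(u_0)+\zeta. \tag{6}
$$

We group rounds into stages, so that $1/\theta$ does not grow like $\log(1/\epsilon)$. For $\epsilon\in(0,\frac12]$ and $\delta\in(0,1)$, put
$$
\nu:=\frac{\delta}{2\lceil\log_2(1/\epsilon)\rceil},\qquad q:=\frac{13n\kappa}\nu,\qquad \ell:=\ln q,\qquad 
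R_s:=\frac{R_0}{q^s},\qquad \zeta_s:=\frac{2nLR_s^2}{q^5}. \tag{7}
$$
There are $S:=\lceil\ln(1/\epsilon)/\ell\rceil$ stages. Stage $s$ works in the ball $X_s$ of radius $R_s$ around $w^s$. Starting at $w^s$, it runs $J:=\lceil5\log_2q\rceil$ consecutive rounds with $\zeta=\zeta_s$, with $m=\max\{M_0,\lceil2n/\theta^2\rceil\}$, and with the choices in (6). Under interpolation we use the single block $[n]$ and take the result as $w^{s+1}$.

**Theorem 1.** *Under interpolation, $\|w^S-w^*\|\le\epsilon R_0$ with probability at least $1-\delta$. The number of calls is*
$$
O\Big(\big(n\ell^2+\ell\sqrt{n\kappa}\big)\big(\ell+\log(1/\epsilon)\big)\Big). \tag{8}
$$

**Corollary 1.** *Suppose only that the $f_i$ are convex and $L$-smooth, with a common minimizer within distance $R_0$ of $w^0$. Let $\lambda:=\ln(n/\epsilon)$. Then $O(n\lambda^3+\lambda\sqrt{n/\epsilon})$ calls suffice to find $w$ such that $F(w)\le\epsilon LR_0^2$ with probability at least $2/3$.*

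**Optimality.** A matching lower bound follows by masking a single hard function, a device also used in [15]. A *span method* keeps its queries and output in $w^0$ plus the span of earlier replies, as our methods do.

**Proposition 1.** *Let $\kappa\ge4$. Suppose a span method reaches distance $\epsilon R_0$ with probability at least $2/3$ on all interpolating instances. Then its call budget is at least $\frac1{24}\min\{\kappa,\sqrt{n\kappa}\}\ln(1/\epsilon)$.*

SGD attains this order for $\kappa\le n$, and Theorem 1 attains it up to powers of $\ell$ for $\kappa\ge n$.

## 3 Finding the Neighborhoods

Without interpolation, the $b_i$ may differ at any scale, so a neighborhood system may stop being tight as the accuracy increases. We give a second method whose cost is proportional to the number of outliers in a block. We then show that this number, summed over all stages, is $O(n\log n)$.

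### 3.1 Tolerating Outliers

**A confidence set.** Draw a good batch of size $M_k$ at $y\in X$, for the partition of $[n]$ into classes $A$ with equal gradient $g_A$ at $y$. Each class lies in one block. Let $\mathcal G(y)$ be the set of vectors $\frac1n\sum_Ac_Ag_A$ whose coefficients satisfy
$$
c_A=|A|\ \ (A\text{ light}),\qquad |c_A-\hat n_A|\le \frac{c_A}{33}\ \ (A\text{ heavy}),\qquad \sum_{A\subseteq N}c_A=|N|\ \ (N\in\mathcal N).
$$
Only heavy classes can be miscounted, and most of their members belong to a core.

**Lemma 5.** *If $\mathcal N$ is $(k,\zeta)$-tight, then $f'(y)\in\mathcal G(y)$, and every $G\in\mathcal G(y)$ satisfies $\langle G,y-w^*\rangle\ge\frac78F(y)-\zeta$.*

**Algorithm B.** We run the accelerated scheme of [5] against the worst element of $\mathcal G(y)$. Let $\tau=1/\sqrt\kappa$ and $T=\lceil8\sqrt\kappa\rceil$. Starting from $x_0=z_0\in X$, iterate
$$
\begin{aligned}
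y_t&=(1-\tau)x_t+\tau z_t,\\
z_{t+1}&=\operatorname*{argmin}_{z\in X}\Big\{\max_{G\in\mathcal G(y_t)}\langle G,z-y_t\rangle+L\tau\|z-z_t\|^2\Big\},\\
x_{t+1}&=(1-\tau)x_t+\tau z_{t+1}.
\end{aligned}
$$
A round returns the average $\bar x$ of $x_1,\dots,x_T$.

**Lemma 6.** *If $\mathcal N$ is $(k,\zeta)$-tight and all batches are good, then $F(\bar x)\le\frac12F(x_0)+\frac43\zeta$.*

### 3.2 The Complete Method

**Neighborhoods from stored gradients.** Let $\mathcal C(w,r)$ be the partition of $[n]$ into the connected components of the graph that joins $i$ and $j$ when $\|f_i'(w)-f_j'(w)\|\le r$. A balanced batch at $w$ contains every gradient, so it reveals which replies belong to the same component. By smoothness,
$$
\mathcal C(w,r)\ \text{ refines }\ \mathcal C(w',r')\qquad\text{whenever}\qquad r+2L\|w-w'\|\le r'. \tag{9}
$$

Stage $s$ uses $\mathcal N_s:=\mathcal C(w^s,4LR_s)$ and stores the gradients seen at $w^s$. A reply $f_i'(y)$ with $y\in X_s$ is assigned to the block of its nearest stored gradient. This assignment is correct: the reply is within $LR_s$ of $f_i'(w^s)$, so its nearest stored gradient is within $2LR_s$ of $f_i'(w^s)$.

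The block sizes of $\mathcal N_0$ come from one batch of size $M_n$. Later sizes come from the following test.

**Testing a candidate.** Let $\rho:=\mu R_{s+1}/(3n)$. To test $v\in X_s$ at level $k$, draw a batch of size $M_k$ at $v$ for the partition $\mathcal C(v,\rho)$. By (9), this partition refines $\mathcal N_s$.

Reject $v$ if some block of $\mathcal N_s$ contains two heavy parts. Otherwise all part sizes are known, the light ones by rounding and the heavy ones by subtraction. Pick one reply $g_A$ from each part, and accept $v$ exactly when
$$
\Big\|\frac1n\sum_A|A|\,g_A\Big\|\le2n\rho .
$$

**A stage.** For $k=0,1,2,4,\dots,2^{\lceil\log_2n\rceil}$, run $J$ rounds from $w^s$ and test the result at level $k$. Use Algorithm A, with the parameters of Section 2, when $k=0$. Use Algorithm B otherwise. The first accepted point becomes $w^{s+1}$. The method stops with failure if no point is accepted or if an operation is undefined because a batch was not good.

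### 3.3 Analysis

Let $\mathcal P_j:=\mathcal C(w^*,LR_j)$ for $j\in\mathbb Z$. These partitions do not depend on the run. If $w^*\in X_s$, then (9) gives
$$
\mathcal P_{s+5}\ \text{ refines }\ \mathcal N_s,\qquad \mathcal N_s\ \text{ refines }\ \mathcal P_{s-1}. \tag{10}
$$
As the core of each block of $\mathcal N_s$, take a largest part of $\mathcal P_{s+5}$ inside it. Let $k_s$ be the maximum, over blocks, of the number of members outside the core. On a core, $\|b_i-b_j\|\le nLR_{s+5}=\zeta_s/(2R_s)$. Thus $\mathcal N_s$ is $(k_s,\zeta_s)$-tight.

**Lemma 7.** *Suppose that $w^*\in X_s$ and that the test batch is good.*

1. *If $v$ is accepted, then $\|v-w^*\|\le R_{s+1}$, and the block sizes of $\mathcal C(v,4LR_{s+1})$ are known.*
2. *If $k\ge k_s$ and $\|v-w^*\|\le\rho/(4L)$, then $v$ is accepted.*

**Lemma 8.** *If $w^*\in X_s$ for all $s<S$, then $\sum_{s<S}k_s\le6n\log_2n$.*

This bound does not depend on the number of stages or on how close distinct $b_i$ are. It leads to the main result.

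**Theorem 2.** *For every instance of (1), with probability at least $1-\delta$, the complete method returns $w^S$ with $\|w^S-w^*\|\le\epsilon R_0$ after*
$$
O\Big(n^2\sqrt\kappa\,\ell^2\log n+\big(n\ell^2+\ell\sqrt{n\kappa}\big)\big(\ell+\log(1/\epsilon)\big)\Big)
$$
*calls.*

For $\kappa\ge n$, and up to powers of $\ell$, this improves on $n^2\sqrt\kappa\log(1/\epsilon)$ by the factor $\min\{\log(1/\epsilon),n^{3/2}\}$. The coefficient of $\log(1/\epsilon)$ matches Proposition 1. It is also smaller than the coefficient obtained in [4] with two points per sample.

## 4 Conclusion

The accelerated linear rate for finite sums requires neither indices nor repeated evaluation of a sampled function. A nearly linear penalty along stored gradients replaces the individual control variate. Neighborhoods in gradient space account for the differences between the functions at the optimum, and refining them has a bounded total cost.

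Under interpolation, our bounds are tight up to logarithms at every accuracy. In general we determine the coefficient of $\log(1/\epsilon)$ for $\kappa\ge n$, but not the additive term, which dominates until $\log(1/\epsilon)$ is about $n^{3/2}$. That term lies between $\Omega(n^2)$ [3] and our $\tilde O(n^2\sqrt\kappa)$. Our methods also store past replies and solve an explicit convex subproblem at each step. Closing the additive gap and finding cheaper updates remain open.

## A Appendix

**Proof of Lemma 1.** For a fixed set $A$ and a batch of size $M$, Bernstein's inequality gives
$$
\mathbf P\big\{|\hat n_A-|A||\ge x\big\}\le2\exp\Big(-\frac{Mx^2}{2n(|A|+x)}\Big).
$$
Apply this with $x=1/33$ to all singletons, and with $x=1/2$ to all parts of size at most $4k+2$. There are at most $2n$ such events. For large enough $C$, their total probability is at most $q^{-4}$.

If none of them occurs, the batch is balanced and the claims hold for parts of size at most $4k+2$. For larger parts, balance gives $\hat n_A\ge\frac{32}{33}(4k+3)>2k+\frac12$. ∎

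**Proof of Lemma 2.** Write $u=u_e$ and $\varphi_i=\varphi_i(u)$. Let $\tilde b_N$ and $\tilde\varphi_N$ be the $p$-weighted means of $b_i$ and $\varphi_i$ over $N$. Then $\langle\beta_N-\tilde b_N,u-w^*\rangle=\tilde\varphi_N$. Since $\sum_jb_j=0$,
$$
a_i=(f_i'(u)-b_i)-(\beta_{N(i)}-\tilde b_{N(i)})+\sum_N\frac{|N|}n(\beta_N-\tilde b_N)+(b_i-\tilde b_{N(i)})+\frac1n\sum_j(\tilde b_{N(j)}-b_j).
$$
By tightness, each of the last two terms has norm at most $\zeta/(2R)$. Also $\|u-w^*\|\le2R$. Therefore
$$
r_i:=|\langle a_i,w^*-u\rangle|\le\varphi_i+\tilde\varphi_{N(i)}+\sum_N\frac{|N|}n\tilde\varphi_N+2\zeta .
$$
By (4), $r_i\le12LR^2+2\zeta\le14LR^2$. Hence $\psi(\pm r_i)\le\theta r_i\operatorname{asinh}(r_i/\zeta)\le r_i/16$.

Balance gives
$$
\sum_ip_i\tilde\varphi_{N(i)}=\sum_ip_i\varphi_i\le\tfrac{34}{33}\Phi(u),\qquad \sum_N\frac{|N|}n\tilde\varphi_N\le\tfrac{34}{32}\Phi(u).
$$
Thus $\sum_ip_ir_i\le4\Phi(u)+2\zeta$. Dividing by 16 proves the claim. ∎

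**Proof of Lemma 3.** We first show that, for all $s,h\in\mathbb R$ and $\Lambda>0$,
$$
-h-\Lambda\big[\psi(s+h)-\psi(s)-\psi'(s)h\big]\le\frac{e^{1/(\Lambda\theta)}}{2\Lambda\theta}\sqrt{s^2+\zeta^2}. \tag{11}
$$
The conjugate of $\psi$ is $\psi^*(v)=\theta\zeta(\cosh(v/\theta)-1)$. Put $v=\psi'(s)$, so that $(\psi^*)'(v)=s$. The maximum of the left side of (11) over $h$ is
$$
\Lambda\big[\psi^*(v-1/\Lambda)-\psi^*(v)+s/\Lambda\big].
$$
On $[v-1/\Lambda,v]$ we have $(\psi^*)''\le\frac\zeta\theta\cosh(v/\theta)\,e^{1/(\Lambda\theta)}$, and $\zeta\cosh(v/\theta)=\sqrt{s^2+\zeta^2}$. Taylor's theorem now gives (11).

Fix the sampled index $i$ and any $z'\in X$. Set $d=z'-z$, $s_i=\langle a_i,z-u_e\rangle$, $h=\langle a_i,d\rangle$ and $\Lambda=mp_i$. The function $\Psi$ is the sum of $L\tau\|\cdot-u_0\|^2$, of $\Lambda\psi(\langle a_i,\cdot-u_e\rangle)$, and of a differentiable convex function. Optimality of $z$ gives $\langle\Psi'(z),d\rangle\ge0$. Hence
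$$
\Psi(z')\ge\Psi(z)+L\tau\|d\|^2+\Lambda\big[\psi(s_i+h)-\psi(s_i)-\psi'(s_i)h\big].
$$
By (2), $\langle g,z'\rangle=\langle g,z\rangle+h+\langle\xi_i,d\rangle$. Adding this identity, completing the square and applying (11) gives
$$
\min_X(\Psi+\langle g,\cdot\rangle)\ge\Psi(z)+\langle g,z\rangle-\frac{\|\xi_i\|^2}{4L\tau}-\frac{e^{1/(\Lambda\theta)}}{2\Lambda\theta}\sqrt{s_i^2+\zeta^2}. \tag{12}
$$

Since $m\ge2n/\theta^2$ and $np_i\ge32/33$,
$$
\frac1{\Lambda\theta}\le\frac\theta{2np_i}\le\min\{\theta,\,np_i\theta\}.
$$
In particular $e^{1/(\Lambda\theta)}\le2$. Integrating $\operatorname{asinh}x\ge x/\sqrt{1+x^2}$, valid for $x\ge0$, gives $\theta\sqrt{s^2+\zeta^2}\le\psi(s)+\theta\zeta$. So the last term subtracted in (12) is at most $np_i(\psi(s_i)+\theta\zeta)$. The mean of this bound over uniform $i$ is $H_e(z)+\theta\zeta$. Unbiasedness of $g$ and (5) handle the other terms. ∎

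**Proof of Lemma 4.** We follow $\min_X\Psi$, which starts at zero. Adding $mH_e$ cannot decrease it. Adding $H_e$ in step 2 increases it by at least $H_e(z)$, where $z$ is the new minimizer. This increase cancels the term $-H_e(z)$ in Lemma 3.

At the end of the round,
$$
\min_X\Psi\le\Psi(w^*)=L\tau\|u_0-w^*\|^2+2m\sum_eH_e(w^*)+\sum_{\rm steps}\langle g,w^*\rangle.
$$
Comparing the lower and upper bounds and applying Lemma 2 gives
$$
\mathbf E\sum_{\rm steps}\Big[\langle f'(y),z-w^*\rangle-\frac{D(u_e,y)}{2\tau}\Big]\le L\tau\|u_0-w^*\|^2+\frac m2\sum_{e<T}\big(\mathbf E\,\Phi(u_e)+\zeta\big). \tag{13}
$$

Since $y=(1-\tau)u_e+\tau z$, the definition of $D$ gives the identity
$$
\langle f'(y),z-w^*\rangle=\frac{F(y)-F(u_e)}\tau+F(u_e)+D(w^*,y)+\frac{1-\tau}\tau D(u_e,y).
$$
Because $\tau\le\frac12$, its last term is at least $D(u_e,y)/(2\tau)$. The point $u_{e+1}$ is uniform among the points $y$ of epoch $e$. So the left side of (13), divided by $m$, is at least
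$$
\sum_{e<T}\mathbf E\Big[\frac{F(u_{e+1})-F(u_e)}\tau+F(u_e)+D(w^*,u_{e+1})\Big]\ \ge\ \sum_{e<T}\mathbf E\,\Phi(u_e)-\frac{\Phi(u_0)}\tau .
$$
Insert this in (13), rearrange, and divide by $T/2$. ∎

**Proof of Theorem 1.** Suppose that $w^*\in X_s$ and that the neighborhood system is $(0,\zeta_s)$-tight. We have $\zeta_s\le LR_s^2$ and $2^{-J}\Phi(w^s)\le LR_s^2/q^5\le\zeta_s$. By (6), conditional on balanced batches, the result $v$ of $J$ rounds satisfies $\mathbf E\,\Phi(v)\le3\zeta_s$. By Markov's inequality and (4), with conditional probability at least $1-\nu$,
$$
\|v-w^*\|^2\le\frac{7\zeta_s}{\nu\mu}=\frac{14n\kappa R_s^2}{\nu q^5}\le\Big(\frac{R_{s+1}}{12n\kappa}\Big)^2. \tag{14}
$$
The last inequality uses $\nu q^3\ge2016\,n^3\kappa^3$. Under interpolation the tightness assumption always holds, and (14) gives $w^*\in X_{s+1}$.

A stage has $JT\le17\sqrt\kappa\,J\le q^3$ batches. By Lemma 1, it fails with probability at most $\nu+1/q\le2\nu$. Since $S\le\lceil\log_2(1/\epsilon)\rceil$, the total failure probability is at most $\delta$.

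Finally, $1/\theta=O(\ell)$, so $m=O(n\ell^2)$. A round costs $2mT=O(m+\sqrt{m\kappa})$ calls, and there are $SJ=O(\ell+\log(1/\epsilon))$ rounds. This gives (8). ∎

**Proof of Corollary 1.** Use the single block and the fixed ball $X_0$, with $\zeta=\epsilon LR_0^2/18$. Let $\Delta_j:=2^{-j}LR_0^2+2\zeta$. In round $j=0,1,\dots$, choose $\tau$ and $T$ as in (6), replacing $\kappa$ by $\kappa_j:=4LR_0^2/\Delta_j\le2^{j+2}$.

All distances in $X_0$ are at most $2R_0$. So Lemma 4 gives, by induction, $\mathbf E\,\Phi\le\Delta_j$ after $j$ rounds. After $\lceil\log_2(18/\epsilon)\rceil$ rounds this bound is at most $\epsilon LR_0^2/6$. As $F\le\Phi$, Markov's inequality gives the required accuracy with conditional probability at least $5/6$.

There are $O(\epsilon^{-1/2})$ batches. Apply Lemma 1 with $q$ a sufficiently large multiple of $n/\epsilon$. Then some $m=O(n\lambda^2)$ satisfies $m\ge2n/\theta^2$ and makes all batches balanced with probability at least $5/6$. The total cost is
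$$
\sum_jO(m+\sqrt{m\kappa_j})=O(m\lambda+\sqrt{m/\epsilon}).\qquad∎
$$

**Proof of Proposition 1.** We use [14, Theorem 2.1.13]. For every $Q>1$ there is a $\mu$-strongly convex, $\mu Q$-smooth quadratic $h$ on the space of square-summable sequences with the following property. After $t$ gradients of $h$, a span method is at distance at least $\big(\frac{\sqrt Q-1}{\sqrt Q+1}\big)^t\|w^0-w^*\|$ from the minimizer.

Take $j=\lceil4n/\kappa\rceil\le n$ and $Q=\kappa j/n\ge4$, and let $R_0=\|w^0-w^*\|$. Set $f_i=(n/j)h$ for $i\le j$, and $f_i=0$ otherwise. This instance interpolates, its components are $L$-smooth, and $f=h$.

Among $K$ calls, at most $2Kj/n$ draw an index $i\le j$, with probability at least $\frac12$. This event intersects the event of success. Since $\ln\frac{\sqrt Q+1}{\sqrt Q-1}\le4/\sqrt Q$, it follows that
$$
K\ge\tfrac18\sqrt{n\kappa/j}\,\ln(1/\epsilon).
$$
Either $j=1$ or $j\le8n/\kappa$, and both cases give the claim. ∎

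**Proof of Lemma 5.** By balance, $c_A=|A|$ is feasible, so $f'(y)\in\mathcal G(y)$. Every feasible $c$ has $c_A/|A|\in[\frac{32}{34},\frac{34}{32}]$, and hence $|c_A-|A||\le|A|/16$.

Fix a core member $i_N$ of each block. The coefficient errors sum to zero within each block, so
$$
G-f'(y)=\frac1n\sum_N\ \sum_{A\subseteq N\text{ heavy}}(c_A-|A|)(g_A-b_{i_N}).
$$
For every core member $i\in A$, tightness gives $|\langle g_A-b_{i_N},y-w^*\rangle|\le\varphi_i(y)+\zeta$. A heavy class has more than $2k$ members, so at least half of them are in the core. Averaging over these members and using $\varphi_i\ge0$ gives
$$
|A|\,|\langle g_A-b_{i_N},y-w^*\rangle|\le2\sum_{i\in A}\varphi_i(y)+|A|\zeta .
$$
Thus $|\langle G-f'(y),y-w^*\rangle|\le\Phi(y)/8+\zeta/16$. The claim follows from $\langle f'(y),y-w^*\rangle=\Phi(y)\ge F(y)$. ∎

**Proof of Lemma 6.** Let $h(z):=\max_{G\in\mathcal G(y_t)}\langle G,z-y_t\rangle$, $d:=z_{t+1}-z_t$ and $r_t:=\|z_t-w^*\|^2$. Note that $x_{t+1}-y_t=\tau d$. Smoothness, convexity and $f'(y_t)\in\mathcal G(y_t)$ give
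$$
F(x_{t+1})\le(1-\tau)F(x_t)+\tau F(y_t)+\tau h(z_{t+1})+\tfrac12L\tau^2\|d\|^2 .
$$
The problem defining $z_{t+1}$ is $2L\tau$-strongly convex. Comparing with $w^*$ and using Lemma 5,
$$
h(z_{t+1})\le-\tfrac78F(y_t)+\zeta+L\tau\big(r_t-r_{t+1}-\|d\|^2\big).
$$
Smoothness, Young's inequality and $\|f'\|^2\le2LF$ also give
$$
F(y_t)\le2F(x_{t+1})+L\tau^2\|d\|^2.
$$

Combine these three bounds. The coefficient of $\|d\|^2$ is $L\tau^2(\tau/8-1/2)\le0$, so
$$
(1-\tau/4)F(x_{t+1})\le(1-\tau)F(x_t)+L\tau^2(r_t-r_{t+1})+\tau\zeta .
$$
Sum over $t$ and use $L\tau^2r_0=\mu r_0\le2F(x_0)$. This gives
$$
\frac{3\tau}4\sum_{t=1}^TF(x_t)\le3F(x_0)+T\tau\zeta.
$$
Convexity and $\tau T\ge8$ finish the proof. ∎

**Proof of Lemma 7.** Gradients within one part of $\mathcal C(v,\rho)$ differ by at most $n\rho$. So the tested vector is within $n\rho$ of $f'(v)$.

1. Acceptance implies $\mu\|v-w^*\|\le\|f'(v)\|\le3n\rho=\mu R_{s+1}$. The partition $\mathcal C(v,\rho)$ refines $\mathcal C(v,4LR_{s+1})$, so the required block sizes are sums of known sizes.

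2. Since $q^4\ge6n\kappa$, we have $LR_{s+5}\le\rho/2$. By (9), $\mathcal P_{s+5}$ refines $\mathcal C(v,\rho)$. In each block of $\mathcal N_s$, the core therefore lies in one part. Every other part of that block has at most $k_s\le k$ members and is light. The tested vector has norm at most $n\rho+\|f'(v)\|\le n\rho+\rho/4$, so $v$ is accepted. ∎

**Proof of Lemma 8.** We use a standard smaller-half argument. For a partition $\mathcal P$, let
$$
U(\mathcal P):=\sum_{A\in\mathcal P}|A|\log_2|A|\in[0,n\log_2n].
$$
Refinement cannot increase $U$. When $\mathcal N_s$ is refined to $\mathcal P_{s+5}$, every index outside a core ends up in a part at most half as large as its block. Together with (10), this gives
$$
k_s\le U(\mathcal N_s)-U(\mathcal P_{s+5})\le U(\mathcal P_{s-1})-U(\mathcal P_{s+5}).
$$
The sum over $s$ telescopes and leaves at most six positive terms. ∎

**Proof of Theorem 2.** Suppose that stage $s$ starts with $w^*\in X_s$, with all gradients at $w^s$ stored, and with the correct block sizes of $\mathcal N_s$. For $s=0$, this holds if the initial batch is good.

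The stage makes at most $2n$ attempts, so it draws at most $2n(17\sqrt\kappa\,J+1)\le q^3$ batches. The partition associated with each batch is fixed before that batch is drawn. By Lemma 1, all batches are good except with probability $1/q$. Assume that they are, and distinguish two cases.

- If $k_s=0$, the attempt with Algorithm A satisfies (14), except on a further event of probability at most $\nu$.
- If $k_s\ge1$, consider the first level $k\ge k_s$, should the stage reach it. Lemma 6 and $F(w^s)\le LR_s^2/2$ give $2F(v)\le2^{-J}LR_s^2+\frac{16}3\zeta_s\le7\zeta_s$. By (4), inequality (14) holds again.

The right side of (14) equals $(\rho/4L)^2$, so in both cases Lemma 7(2) shows that this attempt is accepted. By Lemma 7(1), any accepted point, including one from an earlier attempt, establishes the starting conditions of stage $s+1$. Its test batch supplies the stored gradients. The total failure probability is at most $q^{-4}+S(\nu+1/q)\le\delta$. On success, $\|w^S-w^*\|\le R_S\le\epsilon R_0$.

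It remains to count calls on the event of success. The attempts with $k=0$ and their tests cost (8) in total. An attempt with $k\ge1$, including its test, costs
$$
(J\lceil8\sqrt\kappa\rceil+1)M_k=O(nk\sqrt\kappa\,\ell^2).
$$
The levels tried in stage $s$ sum to at most $4k_s$. By Lemma 8, all these attempts together cost $O(n^2\sqrt\kappa\,\ell^2\log n)$. This bound also covers the initial batch. ∎
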